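# Finding a ReLU Network in a Control Envelope: Polynomial Time for One Output in Fixed Dimension, Undecidable for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network (NN) controller is safe for unbounded time if it stays inside a control envelope proved safe in differential dynamic logic (dL). For a given ReLU network and a polynomial envelope, this inclusion is decidable. A failed check does not say whether more training or a larger network would help, because an envelope may contain no ReLU network at all.

We introduce Atlas, a *sound and complete* synthesis procedure for ReLU controllers with one real output or a finite set of actions. Given an envelope in polynomial real arithmetic, it returns a network that satisfies the envelope exactly, or establishes that none of any size exists. It needs no safety margin, convexity, bounded domain or prescribed architecture. For every fixed number of state variables it runs in *polynomial time*. Its weights are real algebraic, and for finite action sets they can be taken rational whenever a rational solution exists.

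The restriction on outputs cannot be dropped. With two real outputs and six state variables, existence is *undecidable*, even when all sets of permitted outputs are convex. It becomes decidable in all dimensions if piecewise linear activations may jump.

## 1 Introduction

Teuber, Mitsch and Platzer [1] reduce the infinite-time safety of an NN controller to one open-loop query. Their method VerSAILLE derives the query from a dL proof, and their algorithm Mosaic decides it for piecewise linear networks. The remaining difficulty is to obtain a network that passes. Six of their eight airborne collision avoidance networks fail, and their retrained cruise controller keeps a small unsafe region. They identify the shortage of safe networks as the obstacle to further case studies.

Is there a safe network to be found? Universal approximation does not settle this, because envelopes can leave no slack at the boundary of the controllable region. On $[0,1]$, no ReLU network satisfies $x^2\le u\le 2x^2$. The envelope $x^2\le u\le x^2+2^{-b}$ has solutions, but each needs $\Omega(2^{b/2})$ linear pieces. Enumerating architectures never terminates in the first case, and listing pieces takes exponential time in the second.

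**Overview.** We first characterize existence by a local condition that does not mention network size (Section 3). Atlas then locates the places where the envelope has no slack, magnifies them, and compiles the result into a deep ReLU network (Section 4). With two outputs, continuity transmits values between distant states, and the problem becomes undecidable (Section 5). Proofs of the theorems are in the appendices.

**Contribution.** Let $n$ be the number of state variables and $m$ the number of outputs.

- For fixed $n$, Atlas decides existence and synthesizes a safe ReLU network in polynomial time, for one real output or finitely many actions (Theorem 6). Hence, if any safe network exists, one of polynomial size does.
- For fixed $n$, and for finite action sets or intervals of permitted outputs, any trained ReLU network with rational weights can be repaired in polynomial time, provided a safe network exists. Decisions that are safe with a prescribed margin and range are preserved (Theorem 7).
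- For two outputs, existence is undecidable (Theorem 8). For the larger class of piecewise linear networks in [1], it is always decidable (Theorem 4).

| NN class | Existence of a safe network |
|---|---|
| ReLU, finite action set | decidable; polynomial-time synthesis for fixed $n$ |
| ReLU, $m=1$ | decidable; polynomial-time synthesis for fixed $n$ |
| ReLU, $m=2$ | undecidable for $n=6$ |
| piecewise linear, jumps allowed | decidable; polynomial-time decision for fixed $n,m$ |
| piecewise polynomial | undecidable for $n=1$, $m$ unbounded (immediate from [2]) |

*Table 1: Verifying a given network is decidable in every row [1]. Existence is not.*

**Running Example.** We use a simplified model of vertical collision avoidance. An intruder flies level at relative altitude $h$, the ownship has vertical speed $v$, and closest approach is in $\tau$ seconds. The ranges are $|h|\le8000$ ft, $|v|\le40$ ft/s and $0\le\tau\le40$. The advisories *climb* and *descend* accelerate at $10$ ft/s² until the speed is $40$ or $-40$ ft/s. They are permitted if the ownship then passes at least 100 ft above or below the intruder, respectively. We want a network that issues a permitted advisory whenever one exists.

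## 2 Background

Throughout, $|\cdot|$ is the maximum norm and $t^+=\max(t,0)$. A *cone* is a set invariant under positive scaling.

### 2.1 Networks and Envelopes

A *ReLU network* is a circuit of affine gates and gates $t\mapsto t^+$, evaluated in exact real arithmetic. These networks compute exactly the continuous piecewise linear maps [3], including $\min$, $\max$ and $|\cdot|$. A *piecewise linear network* [1] may also branch on linear conditions. It computes any map that is affine on each of finitely many sets defined in linear arithmetic.

Weights are arbitrary reals unless stated otherwise. Synthesized weights are real algebraic numbers, each given by an integer polynomial and an isolating interval. The *size* of a synthesized network is its total bit length.

A valid dL contract supplies an inductive invariant $\zeta_s(x)$ and a ModelPlex controller monitor $\zeta_c(x,u)$ [4]. If $\zeta_s(x)\to\zeta_c(x,g(x))$ holds for all $x$, then the loop controlled by $g$ inherits the contract's infinite-time guarantee [1, Section 3]. We take this implication as our input.

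**Definition 1 (Envelope).** An *envelope* is a set $E\subseteq\mathbb R^n\times\mathbb R^m$ given by a quantifier-free formula over densely written integer polynomials. Put $E(x)=\{u:(x,u)\in E\}$. A network $g$ is *safe* if $g(x)\in E(x)$ for all $x$. An *interval envelope* has $m=1$ and convex sets $E(x)$.

A *discrete envelope* consists of sets $S_1,\dots,S_k\subseteq\mathbb R^n$ given in the same way. A *classifier* $g:\mathbb R^n\to\mathbb R^k$ *chooses* action $i$ at $x$ if $g_i(x)$ is maximal. It is *safe* if $x\in S_i$ whenever it chooses $i$ at $x$.

Thus "safe" is always relative to the given envelope. A different invariant may admit other networks.

### 2.2 Real Arithmetic

**Fact 2 (Cylindrical Algebraic Decomposition [5, 6]).** Consider real arithmetic formulas with boundedly many variables, bounded quantifier depth and boundedly many real algebraic constants. In polynomial time one can eliminate quantifiers and compute a cylindrical decomposition adapted to the defined set, with a formula and an algebraic sample point for each cell. The cells are connected analytic manifolds.

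Analyticity holds because each section is a root of constant multiplicity, hence a simple root of a derivative. Fact 2 lets us list a finite definable set in polynomial time. Also, if a definable property holds for all small $\delta>0$, we can find a polynomially bounded $b$ for which it holds at $\delta=2^{-b}$.

To handle unbounded domains, put $d=n+1$ and write $z=(z_0,\bar z)\in\mathbb R^d$. For $S\subseteq\mathbb R^n$ define the cone
$$\hat S=\{z: z_0\le0\ \text{ or }\ \bar z/z_0\in S\}.$$
Multiplying all biases of a ReLU network $g$ by $z_0$ gives a bias-free network $\hat g$ with $\hat g(z)=z_0\,g(\bar z/z_0)$ for $z_0>0$.

## 3 Wedges: Existence Without a Size Bound

A piecewise linear network can distinguish a point from its surroundings, a direction at that point from nearby directions, and so on. After at most $d$ such steps it can distinguish nothing more.

**Definition 3 (Wedge).** A *frame* is an orthonormal tuple $\mathbf v=(v_1,\dots,v_r)$ in $\mathbb R^d$ with $r\ge1$. Its *wedge* of width $\delta>0$ is
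$$W(\mathbf v,\delta)=\Big\{\sum_j t_jv_j:\ t_1>0,\ \ 0<t_{j+1}<\delta t_j\text{ for }j<r\Big\}.$$

Every piecewise linear network is affine on the states represented by a sufficiently thin wedge. Conversely, finitely many wedges cover the state space, however thin they are required to be.

**Running Example.** Put $w=40-v$. Where $w<10\tau<80-w$, the advisories are permitted iff, respectively,
$$F_\uparrow=40\tau-\tfrac{w^2}{20}-h-100\ge0,\qquad F_\downarrow=h-v\tau+5\tau^2-100\ge0.$$
Both functions vanish on the arc $\Gamma$ in this region given by
$$0<w<3,\qquad w\tau-\tfrac{w^2}{20}+5\tau^2=200,\qquad h=40\tau-\tfrac{w^2}{20}-100.$$
Their gradients are independent on $\Gamma$. So every neighborhood of a point of $\Gamma$ contains states permitting only *climb* and states permitting only *descend*.

Every plane meets $\Gamma$ in finitely many points. Indeed, substituting for $h$ in its equation gives a nonzero polynomial in $(w,\tau)$ of degree at most two with no $\tau^2$ term. This is not a multiple of the irreducible conic above. The choices of a piecewise linear classifier are locally constant outside finitely many planes, and hence near some point of $\Gamma$. Therefore **no piecewise linear classifier of any size is safe in this model**.

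In general, the obstruction can be a direction rather than a point. Frames capture all cases.

**Theorem 4 (Piecewise Linear Networks).** An envelope $E$ has a safe piecewise linear network iff for every frame $\mathbf v$ there are $\delta>0$ and an affine map $\ell$ such that $\ell(x)\in E(x)$ whenever $(1,x)\in W(\mathbf v,\delta)$. This condition is decidable, in polynomial time for fixed $n,m$. If it holds, a safe network is computable.

## 4 Atlas: Complete Synthesis of ReLU Controllers

A cover by wedges may be exponentially large, and it gives a discontinuous controller. Atlas instead uses polynomially many coordinate systems.

**Definition 5 (Chart).** A *chart* is an invertible linear map $T:z\mapsto(y_1,\dots,y_r,y_\infty)$ of $\mathbb R^d$. Its coordinates form nonempty blocks $y_1,\dots,y_r$, with $r\ge1$, and a possibly empty block $y_\infty$. The *amplitudes* are $a_j=|y_j|$. Define
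$$N_T(\delta)=\{z: y_\infty=0,\ a_{j+1}\le\delta a_j\text{ for }j<r\},\qquad R_T(\delta)=N_T(\delta)\cap\{a_r>0\}.$$
A point of $R_T(\delta)$ has *direction* $p(z)=(y_j/a_j)_{j\le r}$ in the compact set $P_T=\{p:|p_j|=1\text{ for all }j\}$. A *block form* is a nonzero linear form on one block $y_j$, $j\le r$.

**Refine.** Atlas starts with the identity chart with a single block. A direction is *good* if one simple control law is safe around it. The other directions form a semialgebraic set, which we split into cells. If a safe network exists, some block form vanishes on each cell. Atlas moves that form to the next smaller scale and continues in the resulting chart. The recursion has depth at most $d^2$.

**Compile.** Polynomially many bits of the direction then suffice to choose a control law. A ReLU network extracts these bits and runs the decision procedure of Fact 2 on them. It represents *true* by an amplitude $a_j$ instead of by $1$, so the computation remains exact arbitrarily close to the boundaries of a chart.

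**Glue.** Each local controller comes with a penalty network that vanishes only where its result is certified. A classifier chooses an action with zero penalty. For one real output, we subtract a large multiple of each penalty and take the maximum.

**Running Example.** Atlas rejects our example, by Section 3. Now restrict the query to states where some advisory achieves $100+2^{-b}$ ft of separation. The states forcing *climb* and those forcing *descend* have disjoint compact closures, so a fine rational grid gives a safe classifier. Atlas returns one of size polynomial in $b$.

**Theorem 6 (Soundness and Completeness).** Given a discrete envelope, or any envelope with $m=1$, Atlas returns a safe ReLU network with real algebraic weights if a safe ReLU network exists. Otherwise it reports that none exists. For fixed $n$ it runs in polynomial time. For discrete envelopes, the same holds with all networks restricted to rational weights.

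If the envelope comes from a valid dL contract, the returned controller is thus safe for unbounded time [1].

A controller should also keep the behavior learned in training. Call a point $x$ *$\varepsilon$-deep* in a set $S$ if $|x|\le1/\varepsilon$ and the closed $\varepsilon$-ball around $x$ lies in $S$.

**Theorem 7 (Repair).** Fix $n$. Let a discrete or interval envelope have a safe ReLU network. Given a rational ReLU network $\pi$ and $\varepsilon=2^{-b}\le1$, one can compute a safe ReLU network $g$ with the following property, in time polynomial in $b$ and the sizes of the envelope and $\pi$.

1. In the discrete case, if $g$ chooses $i$ at $x$ and $x$ is $\varepsilon$-deep in $S_j$, then $\pi_i(x)\ge\pi_j(x)$.
2. In the interval case, $g(x)=\pi(x)$ whenever $(x,\pi(x))$ is $\varepsilon$-deep in $E$.

## 5 Two Outputs: The Limit of Complete Synthesis

Gluing by a maximum uses the order of $\mathbb R$. In the plane, continuity instead creates rigidity. Suppose continuous piecewise linear functions on $[0,1]$ satisfy
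$$tG_1(t)-(1-t)G_2(t)=\kappa\,t(1-t). \tag{1}$$
On each linear piece this is a polynomial identity. Evaluating that identity at $1$ and $0$ gives $G_1=\alpha(1-t)$ and $G_2=\beta t$, with $\alpha-\beta=\kappa$. Continuity at interior breakpoints makes $\alpha$ and $\beta$ the same on all pieces. Hence
$$G_1(0)-G_2(1)=\kappa. \tag{2}$$
A pointwise constraint has related the outputs at two distant states. We use this to force a safe network to contain a ranking function for a Turing machine.

**Theorem 8 (Undecidability).** For $n=6$ and $m=2$, existence of a safe ReLU network is undecidable. This holds even if every $E(x)$ is a line or the whole plane, and $E$ has both a continuous solution and a safe piecewise linear network. No computable function of the envelope bounds the number of neurons in a smallest safe ReLU network.

The last row of Table 1 follows from Denef's theorem that it is undecidable whether $P\in\mathbb Z[x,u_1,\dots,u_m]$ has a zero $u\in\mathbb R[x]^m$ [2]. Such a zero is a safe piecewise polynomial network for the envelope $P=0$. Conversely, a safe network is polynomial on some interval and so supplies a zero.

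## 6 Related Work

**Shielding.** Runtime monitors [4] keep a controller in its envelope by evaluating polynomial conditions online. ShardNet [7] enforces unions of input-dependent polyhedra with a projection layer. Both add computation outside the ReLU network. We decide when the network alone can suffice.

**Repair.** Provable repair of ReLU networks treats polyhedral specifications [8, 9]. ReachECO [10] repairs controllers in closed loop without needing an envelope. Its completeness is relative to a finite state partition, a horizon and a reachability abstraction. Atlas needs an envelope, and is complete over all ReLU networks. We know of no earlier procedure with this guarantee for polynomial specifications.

**Separation and Selection.** It is decidable whether two semialgebraic sets can be separated by a polynomial [11], and whether a semialgebraic set is semilinear [12]. Aschenbrenner and Thamrongthanyalak [13] study continuous semilinear selections of *semilinear* relations. Fefferman and Kollár [14] characterize continuous solvability of linear equations with polynomial coefficients. Selection problems can be undecidable for topological reasons [15], but the instances of Theorem 8 all have continuous solutions.

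**Related Techniques.** Frames and wedges come from the description of prime ideals of free vector lattices [16], and Lemma 9 is a form of the compactness of that spectrum. Charts resemble the separation of scales of Frank and Tardos [17]. Bit extraction and combining several grids are standard in approximation theory [18, 19]. Our gluing combines a Hoffman bound [20] with McShane's extension formula [21]. The choice of bands in Appendix B.5 is propagation of max-closed constraints [22]. The encoding of Hooper's problem [23] by piecewise affine maps follows [24, 25].

## 7 Conclusion and Future Work

For a fixed number of state variables, exact synthesis of safe ReLU controllers takes polynomial time with one real output or finitely many actions. With two real outputs, no complete terminating method exists.

**Future Work.** The degree of our polynomial grows rapidly with $n$, and we have not implemented Atlas. Our guarantees do not cover floating-point evaluation. We leave open rational weights for one real output, and two outputs with fewer than six state variables.

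## A Proofs for Section 3

**Lemma 9 (Wedge Cover).**
(a) Every linear form has constant sign on $W(\mathbf v,\delta)$ for small $\delta$.
(b) For any assignment $\mathbf v\mapsto\delta(\mathbf v)>0$, finitely many wedges $W(\mathbf v,\delta(\mathbf v))$ cover $\mathbb R^d\setminus\{0\}$.

*Proof.* (a) The sign is that of the first nonzero value of the form on $v_1,\dots,v_r$, or zero if there is none.

(b) We use induction on $d$, the case $d=0$ being empty. Fix a unit vector $v_1$. Finitely many wedges $W(\mathbf w,\delta(v_1,\mathbf w))$, with $\mathbf w$ a frame in $v_1^\perp$, cover $v_1^\perp\setminus\{0\}$. Let $\delta_*>0$ bound their widths from below.

Consider $z=tv_1+y$ with $y\perp v_1$ and $\|y\|_2<\delta_*t$. If $y=0$, then $z$ lies in the wedge of $(v_1)$. Otherwise $y$ lies in the wedge of some $\mathbf w$, with first coefficient at most $\|y\|_2$, so $z$ lies in the wedge of $(v_1,\mathbf w)$. Finitely many wedges therefore cover an open cone around $v_1$. Compactness of the sphere finishes the proof. ∎

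*Proof of Theorem 4.* The affine piece that a network uses at $x$ is determined by the signs of finitely many linear forms at $(1,x)$. Lemma 9(a) gives necessity. For sufficiency, take the cover from Lemma 9(b) and use the map $\ell$ of the first wedge containing $(1,x)$.

The condition is a real arithmetic sentence whose number of variables depends only on $n,m$, so Fact 2 applies. To compute a network, test for $t=1,2,\dots$ whether $t$ wedges with safe affine maps cover $\mathbb R^d\setminus\{0\}$, and extract an algebraic witness. ∎

## B Proofs for Section 4

We treat the *discrete case* and the *interval case* together. General envelopes with $m=1$ follow in B.5. The procedure is uniform in $n$, and all polynomial bounds are for fixed $n$.

### B.1 Polyhedral Solutions

In the interval case, put $I(z)=z_0E(\bar z/z_0)$ for $z_0>0$ and $I(z)=\mathbb R$ otherwise. For $M>0$ define
$$I_M(z)=\big\{u:\ I(z')\cap[\,u-M|z-z'|,\ u+M|z-z'|\,]\neq\emptyset\ \text{ for all }z'\big\}.$$
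This is an intersection of intervals, and it lies in $I(z)$. It grows with $M$, and $I_M(tz)=tI_M(z)$ for $t>0$. Moreover,
$$[u-t,u+t]\subseteq I_M(z)\ \text{ and }\ M|z-z''|\le t\quad\Longrightarrow\quad u\in I_M(z''). \tag{3}$$
Indeed, by the triangle inequality each $I(z')$ has a point $\le u+M|z''-z'|$ and a point $\ge u-M|z''-z'|$, and $I(z')$ is convex.

A *polyhedral solution* is a finite cover of $\mathbb R^d$ by closed polyhedral cones with the following property. In the discrete case, each cone lies in some $\hat S_i$. In the interval case, for a given $M$, each cone carries a linear form $\lambda$ with $\lambda(z)\in I_M(z)$ on that cone.

**Lemma 10 (Polyhedral Solutions).** A safe ReLU network yields a polyhedral solution, with rational cones if its weights are rational. In the interval case, one can decide in polynomial time whether a polyhedral solution exists for some $M$, and if so compute such an integer $M$.

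*Proof.* For a classifier, the set where $\hat g_i$ is maximal is a finite union of closed polyhedral cones in $\hat S_i$. In the interval case, $\hat g$ is $M$-Lipschitz for some $M$ and $\hat g(z)\in I(z)$ everywhere. Hence $\hat g(z)\in I_M(z)$, and we take the cones on which $\hat g$ is linear.

By Lemma 9, a polyhedral solution for $M$ exists iff for every frame some linear form takes values in $I_M$ on the closure of some wedge of that frame. This is a first-order condition on $M$, so Fact 2 applies. ∎

In the interval case Atlas rejects if there is no such $M$. Otherwise we fix it.

### B.2 Good Directions

For a chart $T$, an index $1\le s\le r$ and block vectors $q_1,\dots,q_s$, define the *box*
$$B_s(q,\delta)=\{z\in N_T(\delta): |y_j-a_jq_j|\le\delta a_j\text{ for }j\le s\}.$$
Then
$$|q_j-p_j|\le\delta\text{ for all }j\le s\quad\Longrightarrow\quad B_s(q,\delta)\subseteq B_s(p,2\delta). \tag{4}$$

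**Lemma 11 (Generic Boxes).** For a chart $T$ and a finite cover of $\mathbb R^d$ by closed polyhedral cones, there are finitely many block forms with the following property. If none vanishes at $p\in P_T$, then $B_r(p,\delta)$ lies in one cone for small $\delta$. The forms are rational if $T$ and the cones are.

*Proof.* Restrict each form defining the cones to $y_\infty=0$. If the restriction is nonzero, keep its first nonzero block component $\omega$, say on block $j$. On $B_r(p,\delta)\cap\{a_r>0\}$ the original form equals $a_j(\omega(p_j)+O(\delta))$. For small $\delta$, all defining forms thus have constant sign on this set, so it lies in one cone.

The set is dense in $B_r(p,\delta)$: replace each vanishing block $y_j$ by $t\delta^jp_j$ and let $t\downarrow0$. The cone is closed, so it contains the box. ∎

In the interval case we need a finite list of linear control laws. Let $K(p)$ consist of the forms $\lambda=\lambda_1(y_1)+\dots+\lambda_r(y_r)$ that take values in $I_M$ on some box $B_r(p,\delta)$. By (4),
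$$\lambda\in K(p)\quad\Longrightarrow\quad\lambda\in K(p')\text{ for all }p'\text{ near }p. \tag{5}$$
Let $\Lambda_T$ be the set of forms $\mu$ such that, for some $p\in P_T$ and $1\le s\le r+1$, the set $K(p)$ is nonempty and all its members satisfy $\lambda_1+\dots+\lambda_{s-1}=\mu$.

For fixed $s$, (5) shows that $\mu$ is a locally constant function of $p$ on the set where it is defined. So $\Lambda_T$ is countable. It is also semialgebraic, hence finite, and Fact 2 lists it in polynomial time.

An *option* for $T$ is an index $s$ with a family of cones $(V_c)_{c\in\mathbb R}$:

- In the discrete case, each action $i$ gives the option $s=r$, $V_c=\hat S_i$.
- In the interval case, each $\mu\in\Lambda_T$ and $s\le r$ give $V_c=\{z:\mu(z)+ca_s\in I_M(z)\}$.

In both cases $V_c\cap\{a_s=0\}$ does not depend on $c$.

Call $p\in P_T$ *$\delta$-good* if some option satisfies $B_s(p,2\delta)\subseteq V_c$, either for $c=0$ or for all $c$ in a closed subinterval of $[-1/\delta,1/\delta]$ of length $\delta$. This property persists when $\delta$ decreases. Let $Z_T$ be the set of directions that are $\delta$-good for no $\delta>0$. By (4), directions within $\delta$ of a $\delta$-good direction are $\delta/2$-good, so $Z_T$ is compact.

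All these notions fall under Fact 2, with the entries of $T$ as the only algebraic constants. In particular, we quantify over $\Lambda_T$ using its defining formula.

**Lemma 12 (Obstruction).** Suppose a polyhedral solution exists. On every nonempty connected analytic manifold $C\subseteq Z_T$, some block form vanishes identically. In the discrete case it can be chosen rational if $T$ and the solution are rational.

*Proof.* Suppose not. By analyticity, each block form (each rational one, in the rational variant) has a nowhere dense zero set in $C$. Choose $p\in C$ at which no form from Lemma 11 vanishes. In the discrete case $p$ is then good, a contradiction.

In the interval case $K(p)\ne\emptyset$. If $K(p)=\{\lambda\}$, then $\lambda\in\Lambda_T$, and $p$ is good with $s=r$ and $c=0$.

Otherwise let $s$ be the first block on which the members of $K(p)$ do not all agree, and pick members with $\lambda_s\ne\lambda'_s$. The common part $\mu=\lambda_1+\dots+\lambda_{s-1}$ belongs to $\Lambda_T$. By (5), we can move $p$ slightly within $C$ so that still $\lambda,\lambda'\in K(p)$, and $c_1=\lambda_s(p_s)$ differs from $c_2=\lambda_s'(p_s)$. Assume $c_1<c_2$ and put $\kappa=(c_2-c_1)/4$.

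Let $\delta$ be small and $z\in B_s(p,2\delta)$. Let $z^\circ$ have blocks $y_1,\dots,y_{s-1},a_sp_s,0,\dots,0$. Then $z^\circ\in B_r(p,2\delta)$ and $|z-z^\circ|\le2\delta\|T^{-1}\|a_s$. Evaluating $\lambda$ and $\lambda'$ at $z^\circ$ gives
$$[\mu(z)+c_1a_s,\ \mu(z)+c_2a_s]\subseteq I_M(z^\circ).$$
If $2\delta M\|T^{-1}\|\le\kappa$, then (3) gives $\mu(z)+ca_s\in I_M(z)$ for all $c\in[c_1+\kappa,c_2-\kappa]$. So $p$ is good, again a contradiction. ∎

### B.3 The Tree of Charts

At a chart $T$, Atlas splits $Z_T$ into cells and seeks a block form vanishing on each. If some cell has none, it rejects. This is correct by Lemmas 10 and 12.

Fact 2 finds an algebraic form whenever a real one exists. For the rational variant, use Fact 2 to compute a basis of the span of $\{p_j:p\in C\}$. Its boundedly many entries lie in a number field of polynomial degree. Expanding them in a $\mathbb Q$-basis of that field turns the vanishing condition into a rational linear system.

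Let $\omega$ be the form found, on block $j$. Scale it so that one coordinate $\xi$ has coefficient $1$ and all coefficients have absolute value at most $1$. The block has at least two coordinates, since $\omega$ vanishes at a nonzero vector. Delete $\xi$ from block $j$ and introduce $\omega(y_j)$ as a new coordinate. This defines the *children* of $T$ for the cell:

- If $j<r$, there is one child, in which the new coordinate joins block $j+1$.
- If $j=r$, there are two. In one it forms a new block $r+1$, and in the other it joins $y_\infty$.

Sum the block indices of all coordinates, counting $\infty$ as $d+1$. This sum increases at every step and lies between $d$ and $d(d+1)$, so the depth is at most $d^2$. Each step takes polynomial time. Hence the whole tree, including the bit lengths of its charts, has polynomial size.

**Lemma 13 (Coverage).** If Atlas does not reject, one can compute in polynomial time radii $\delta_T=2^{-b_T}\le\frac12$ with the following property. For every $z\neq0$, some chart $T$ has $z\in R_T(\delta_T)$ and $p(z)$ is $\delta_T$-good.

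*Proof.* Choose the radii from the leaves upward. Let $\delta'$ be the least radius of a child of $T$, or $1$ at a leaf, and put $\eta=\delta'/(2d^2)$. The directions at distance at least $\eta$ from $Z_T$ form a compact set of good directions. By (4) and compactness, they are all $\delta$-good for one $\delta>0$. Fact 2 finds such a $\delta_T\le\eta$. Since the depth is bounded, all $b_T$ are polynomially bounded.

Let $z\in R_T(\delta_T)$, and suppose $p(z)$ is not $\delta_T$-good. Then $p(z)$ is within $\eta$ of a point in a cell of $Z_T$. The form $\omega$ of that cell satisfies $|\omega(y_j)|\le d\eta a_j\le a_j/2$.

Let $a'_j$ be the norm of the shortened block. From $|\xi|\le|\omega(y_j)|+(d-1)a'_j$ we get $a_j\le2da_j'$. The new block $j+1$ therefore has norm at most $d\eta a_j\le\delta'a_j'$. The other amplitude inequalities persist, because block $j$ only shrank and block $j+1$ only grew. Thus $z\in R_{T'}(\delta_{T'})$ for a child $T'$. When $j=r$, we choose the child according to whether $\omega(y_r)=0$.

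At the root, $R_T(\delta_T)=\mathbb R^d\setminus\{0\}$. Descending from there proves the lemma. ∎

### B.4 Compilation

**Lemma 14 (Compilation).** Given a chart $T$, an option and $\delta=2^{-b}\le\frac12$, one can construct bias-free ReLU networks $\rho_\sigma\ge0$ and $\chi_\sigma$ for $\sigma=0,\dots,d$, in time polynomial in $b$ and the data. They have rational weights as functions of $y=Tz$, and:

(a) If $z\ne0$ and $\rho_\sigma(z)=0$, then $z\in V_c$ and $\chi_\sigma(z)=ca_s$ for some $c$.

(b) If $z\in R_T(\delta)$ and this option makes $p(z)$ $\delta$-good, then $\rho_\sigma(z)=0$ for some $\sigma$.

*Proof. Bits.* Put $\gamma=1/(d+1)$. For each coordinate $\xi$ of a block $j\le s$, write $a=a_j$ and start with $\vartheta=2^b(\xi+a)+\sigma\gamma a$. For $l=b+1,\dots,0$, compute
$$\beta_l=\min\big(a,\ (\vartheta-(2^l-\gamma)a)^+/\gamma\big),\qquad \vartheta\leftarrow\vartheta-2^l\beta_l.$$
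Put $\tilde\xi=\delta\sum_l2^l\beta_l-a$. If $a>0$ and all $\beta_l\in\{0,a\}$, the bits $\beta_l/a$ encode the number $\tilde\xi/a$. For block $j$ these numbers form a vector $q_j$.

Suppose $a>0$ and the initial value $\vartheta/a\in[0,2^{b+2})$ has fractional part at most $1-\gamma$. At each step, either $\vartheta/a\ge2^l$ and $\beta_l=a$, or $\vartheta/a\le2^l-\gamma$ and $\beta_l=0$. So the bits are the binary digits of the integer part, and $|\xi-\tilde\xi|\le\delta a$. Each coordinate violates the condition on the fractional part for at most one $\sigma$. Hence, for $z\in R_T(\delta)$, one of the $d+1$ shifts works for all coordinates.

*Circuits.* We use Boolean circuits $\mathcal C_1,\dots,\mathcal C_s$, where $\mathcal C_j$ reads the bits of $q_1,\dots,q_j$.

- For $j<s$, $\mathcal C_j$ accepts iff $B_j(q,\delta)\cap\{a_{j+1}=0\}\subseteq V_0$.
- $\mathcal C_s$ accepts iff $B_s(q,\delta)\subseteq V_c$ for some $c\in\delta\mathbb Z\cap[-1/\delta,1/\delta]$. It then also outputs the binary digits of $(c+1/\delta)/\delta$.

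These tasks take polynomial time by Fact 2 and root isolation in the variable $c$. So the circuits can be constructed in polynomial time.

Simulate $\mathcal C_j$ on the inputs $\min(\beta,a_j)$, using $\min$ for AND and $t\mapsto a_j-t$ for NOT. All values lie in $[0,a_j]$. The simulation is exact if $a_j>0$ and all inputs lie in $\{0,a_j\}$. From the simulated output digits $o_l$ of $\mathcal C_s$, define $\chi_\sigma=\delta\sum_l2^lo_l-a_s/\delta$.

*Penalty.* Let $\mathrm{acc}_j$ be the simulated acceptance bit of $\mathcal C_j$. Define $\rho_\sigma$ as the sum of all the nonnegative terms
$$|y_\infty|,\quad (a_{j+1}-\delta a_j)^+,\quad \min(\beta_l,a-\beta_l),\quad(|\xi-\tilde\xi|-\delta a)^+,\quad a_j-\mathrm{acc}_j.$$
The second kind ranges over $j<r$, and the last three over the blocks $j\le s$.

For (a), we have $z\in N_T(\delta)$ and hence $a_1>0$. Let $j\le s$ be maximal with $a_j>0$. Since $a_1\ge\dots\ge a_j$, the simulation of $\mathcal C_j$ is exact. It accepts, and $z\in B_j(q,\delta)$. If $j=s$, this is the claim. If $j<s$, then $z\in V_0$ and $\chi_\sigma(z)=a_s=0$.

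For (b), take a shift that works for all coordinates. The first four kinds of terms vanish, and $B_s(q,\delta)\subseteq B_s(p(z),2\delta)$ by (4). A closed interval of length $\delta$ meets $\delta\mathbb Z$, so in either case of goodness $\mathcal C_s$ accepts. For $j<s$, the set tested by $\mathcal C_j$ lies in $B_s(q,\delta)\cap\{a_s=0\}$, where $V_c$ and $V_0$ agree. So all circuits accept. ∎

**Lemma 15 (Error Bound).** For each network $\rho$ from Lemma 14, one can compute a number $H$ of polynomial bit length such that every $z$ is within distance $H\rho(z)$ of a zero of $\rho$.

*Proof.* Work in the coordinates $y$. Fixing the weak signs of all coordinates and ReLU arguments gives a pointed cone on which $\rho$ is linear. Its defining forms have polynomial bit length. By Cramer's rule, it is generated by integer vectors $w$ of polynomial bit length. Each $\rho(w)$ is therefore zero or at least $|w|/H_0$, for an explicit $H_0$ of polynomial bit length.

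Write $y=\sum t_ww$ with $t_w\ge0$, and delete the terms with $\rho(w)>0$. The result is a zero of $\rho$ within $H_0\rho(y)$ of $y$. Take $H\ge H_0\|T^{-1}\|$. ∎

### B.5 Proof of Theorem 6

Rejections were justified above. Otherwise, apply Lemma 14 to every chart $T$ and every option, with $\delta=\delta_T$. By Lemma 13, at each point $(1,x)$ one of the polynomially many penalties vanishes.

*Discrete envelopes.* Let $\Delta_i(x)$ be the minimum of all penalties for action $i$ at $(1,x)$. Then $\min_i\Delta_i(x)=0$, and $\Delta_i(x)=0$ implies $x\in S_i$. So $g=-\Delta$ is safe. In the rational variant all its weights are rational.

*Interval envelopes.* Each penalty $\rho$ comes with a candidate $F=\mu+\chi$, and $F(z')\in I_M(z')$ at every zero $z'$ of $\rho$. For $z'\neq0$ this is Lemma 14(a). For $z'=0$ it holds because a polyhedral solution exists, which forces $0\in I_M(0)$.

The weights give a Lipschitz bound $\operatorname{Lip}F$ of polynomial bit length. Choose $\Theta\ge H(M+\operatorname{Lip}F)$ for all candidates and put
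$$g(x)=\max_{(F,\rho)}\big(F(1,x)-\Theta\rho(1,x)\big).$$
For $z=(1,x)$ and the zero $z'$ from Lemma 15,
$$F(z)-\Theta\rho(z)\le F(z')-M|z-z'|.$$
Since $F(z')\in I_M(z')$, the right side is at most some element of $I(z)=E(x)$. One term of the maximum has $\rho(z)=0$ and lies in $E(x)$. As $E(x)$ is convex, $g(x)\in E(x)$.

*General envelopes with $m=1$.* Compute a cylindrical decomposition adapted to $E$, with $u$ as the last variable. Over each base cell $C\subseteq\mathbb R^n$, call a maximal run of consecutive cells inside $E$ a *band*. Reject if some base cell has no band. Between consecutive bands lies the graph of a continuous function on $C$ that avoids $E$. Since $C$ is connected, a safe ReLU network stays in one band over $C$.

Let $A$ and $A'$ be bands over $C$ and $C'$. Call $(A,A')$ *compatible* if some ReLU network is at least some element of $A(x)$ for each $x\in C$, and at most some element of $A'(x)$ for each $x\in C'$. This requirement is an interval envelope, so we can decide it and construct a witness in polynomial time. Compatibility survives lowering $A$ or raising $A'$.

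A choice of bands $(A_C)$ contains a ReLU network iff all ordered pairs are compatible. Necessity is clear. For sufficiency, take witnesses $g_{C,C'}$ and put $g=\max_C\min_{C'}g_{C,C'}$. For $x$ in a base cell $C_0$,
$$\min_{C'}g_{C_0,C'}(x)\le g(x)\le\max_Cg_{C,C_0}(x),$$
so $g(x)$ lies between two elements of the interval $A_{C_0}(x)$.

Start with the lowest band over every cell. While some pair $(A_C,A_{C'})$ is incompatible, raise $A_{C'}$ by one band, and reject if this is impossible. By monotonicity, every feasible choice remains at or above the current one, so rejection is correct. Otherwise the process reaches a feasible choice after polynomially many steps. ∎

### B.6 Proof of Theorem 7

**Lemma 16 (Bump).** Given a semialgebraic set $S$ in fixed dimension and $\varepsilon=2^{-b}\le1$, one can construct in polynomial time a rational ReLU network $e$ with values in $[0,1]$. It vanishes outside $S$ and equals $1$ at the $\varepsilon$-deep points of $S$.

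*Proof.* Let $S'$ be the set of $\varepsilon/2$-deep points of $S$. Apply Lemma 14 to the identity chart with $V_c=\hat S'$ and $\delta=\varepsilon^3/16$. Put
$$\rho=\min_\sigma\rho_\sigma,\qquad \kappa=\varepsilon^2/8,\qquad e(x)=\big(1-H\rho(1,x)/\kappa\big)^+.$$

Let $x$ be $\varepsilon$-deep. After scaling, every nonzero $z'\in B_1(p(1,x),2\delta)$ is within $\kappa$ of $(1,x)$. Then $x'=\bar z'/z_0'$ satisfies $|x'-x|\le\kappa(1+|x|)/z_0'\le\varepsilon/2$, so $x'\in S'$. Lemma 14(b) gives $e(x)=1$.

If $e(x)>0$, some zero $z'$ of $\rho$ is within $\kappa$ of $(1,x)$. Then $x'\in S'$ and $|x-x'|\le\kappa(1+|x'|)\le\varepsilon/2$, so $x\in S$. ∎

*Discrete case.* Take bumps $e_i$ for $S_i$ and the networks $\Delta_i$ from B.5. Define
$$\Delta_i'=\min\big(\Delta_i,(1-2e_i)^+\big),\qquad g_i=-\Delta_i'-\sum_j\min\big((2e_j-1)^+,(\pi_j-\pi_i)^+\big).$$
At each state, the set of actions with $\Delta'_i=0$ is nonempty, contains only permitted actions, and includes every $j$ with $e_j>\frac12$. A member with the largest $\pi$-score therefore has $g_i=0$. Since $g\le0$, every chosen action has $g_i=0$. It is thus permitted, and $\pi_i\ge\pi_j$ whenever $e_j=1$.

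*Interval case.* Take $g_0$ from Theorem 6 and a bump $e$ for $E$. Choose $\Theta\ge1/\varepsilon+\max_{|x|\le1/\varepsilon}|g_0(x)|$ of polynomial bit length, and put
$$t(x)=\Theta\,e(x,\pi(x)),\qquad g=g_0+\max\big(-t,\min(t,\pi-g_0)\big).$$
Where $t=0$, we have $g=g_0$. Elsewhere $g$ lies between the safe values $g_0$ and $\pi$. If $(x,\pi(x))$ is $\varepsilon$-deep, then $t\ge|\pi-g_0|$, so $g=\pi$. ∎

## C Proofs for Section 5

Hooper [23] proved that it is undecidable whether a Turing machine is *mortal*, that is, halts from every state on every infinite tape.

**Encoding.** Number the states and the $A$ tape symbols from $0$. Encode a half tape $\alpha_1\alpha_2\dots$ as $\sum_i2\alpha_i(2A)^{-i}$. Pushing $\alpha$ is the map $t\mapsto(t+2\alpha)/(2A)$. It sends $[0,1]$ onto an interval $J_\alpha$, and these intervals are disjoint. Popping is its inverse. Encode a configuration in state $q$ as $(2q+\text{left},\text{right})$, with the scanned symbol first on the right.

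Let $D$ be the union of the disjoint closed squares $(2q+J_\alpha)\times J_\beta$ for which the machine does not halt on $(q,\beta)$. One machine step is a map $f$ that is affine on each square. Let $Q$ be a compact rational rectangle containing $D$ and $f(D)$.

An infinite run gives an infinite orbit in $D$. Conversely, given such an orbit, pop symbols from both coordinates of its first point for as long as possible, and complete the two words to half tapes. By induction, the words of each later point are nonempty prefixes of the corresponding half tapes. So the machine follows the orbit forever.

**Lemma 17 (Ranking Functions).** The machine is mortal iff some bounded nonnegative ReLU network $\varphi:\mathbb R^2\to\mathbb R$ satisfies $\varphi=\varphi\circ f+1$ on $D$. For mortality it suffices that any function bounded on $Q$ satisfies this equation.

*Proof.* A bounded solution excludes infinite orbits. Conversely, assume there are none. For large $N$, the closed $2^{-N}$-neighborhood $D_N$ of $D$ still consists of disjoint squares, and $f$ extends affinely to each. For some such $N$, no orbit has $N$ consecutive points in $D_N$. Otherwise a limit of starting points would have an infinite orbit in $D$.

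Put $\psi(s)=N(1-2^N\operatorname{dist}(s,D))^+$ and $\varphi_0=0$. Define $\varphi_{j+1}=\min(\psi,1+\varphi_j\circ f)$ on $D_N$, and $\varphi_{j+1}=0$ elsewhere. Each $\varphi_j$ is continuous and piecewise linear, with $0\le\varphi_j\le j$.

By induction, $\varphi_{j+1}(s)\ne\varphi_j(s)$ requires $s,f(s),\dots,f^j(s)\in D_N$. Hence $\varphi:=\varphi_N=\varphi_{N-1}\le N-1$. On $D$ we have $\psi=N$, so $\varphi=1+\varphi\circ f$ there. ∎

*Proof of Theorem 8.* Let $X\subseteq\mathbb R^6$ consist of the points
$$x=(\theta_1,\theta_2,w_1,w_2)=(\theta_1,\theta_2,\theta_1s,\theta_2s'),\qquad|\theta_1|+|\theta_2|=1,$$
for which one of the following holds:

- $\theta$ is in the closed first quadrant, $s\in D$ and $s'=f(s)$;
- $\theta$ is in one of the other three closed quadrants and $s'=s\in Q$.

The envelope is
$$x\in X\ \to\ \theta_2u_1-\theta_1u_2=\theta_1^+\theta_2^+. \tag{6}$$
A quantifier-free formula for it is computable, and each $E(x)$ is a line or the plane. The map $\theta_1^+\theta_2^+\cdot(1,-1)$ is a continuous solution. A safe piecewise linear network outputs $(\theta_1,0)$ in the closed first quadrant and $0$ elsewhere.

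Suppose $g$ is a safe ReLU network. For $\sigma=\pm1$, define
$$\varphi_1^\sigma(s)=\sigma g_1(\sigma,0,\sigma s,0),\qquad\varphi_2^\sigma(s)=\sigma g_2(0,\sigma,0,\sigma s).$$
Fix a quadrant with signs $(\sigma_1,\sigma_2)$ and an admissible pair $s,s'$. As $\theta=((1-t)\sigma_1,t\sigma_2)$ varies with $t\in[0,1]$, the point $x(t)$ runs along a straight segment in $X$. So the functions $G_i(t)=\sigma_ig_i(x(t))$ are continuous and piecewise linear. By (6) they satisfy (1), with $\kappa=1$ in the first quadrant and $\kappa=0$ otherwise. Equation (2) gives
$$\varphi_1^{\sigma_1}(s)-\varphi_2^{\sigma_2}(s')=\kappa.$$
The three quadrants with $\kappa=0$ show that all four functions agree on $Q$. The first quadrant shows that this common continuous function satisfies $\varphi=\varphi\circ f+1$ on $D$. So the machine is mortal.

Conversely, suppose the machine is mortal, and take $0\le\varphi\le N$ from Lemma 17. The ReLU network $\Psi(t,w)=\min(\hat\varphi(t,w)^+,Nt^+)$ satisfies $\Psi(t,ts)=t^+\varphi(s)$ for all real $t$. Define
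$$g_i(x)=\Psi(\theta_i,w_i)-\Psi(-\theta_i,-w_i)\qquad(i=1,2).$$
On $X$ this gives $g=(\theta_1\varphi(s),\theta_2\varphi(s'))$. Hence
$$\theta_2g_1-\theta_1g_2=\theta_1\theta_2\big(\varphi(s)-\varphi(s')\big)=\theta_1^+\theta_2^+,$$
so $g$ is safe. A safe ReLU network therefore exists iff the machine is mortal.

Finally, for a given number of neurons, existence of safe weights is a sentence of real arithmetic. A computable bound on that number would thus decide mortality. ∎
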